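# A Short Proof of Population Transfer for Simulation-Augmented Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kraiczy et al. [2026] show that $k$ simulated individuals, chosen from a random sample of $n$, can represent a population of $n_H$ humans approximately proportionally. Their population-transfer theorem requires $kn_H$ neighborhoods to be well sampled at once, and its two extensions use VC theory and Stirling estimates. We give a shorter proof, based on the observation that a group is represented as soon as one of its members is. It uses Hoeffding's inequality for a single set, Markov's inequality, and the triangle inequality. The proof keeps the original approximation factor and lowers the sample size from $\frac{1}{2\varepsilon^2}\log\frac{2kn_H}{\delta}$ to $\frac{1}{2\varepsilon^2}\log\frac{k^2}{\delta}$, which depends on neither the population size nor the dimension. We also derive their three routing guarantees from one inequality, and recover both extensions without VC theory or Stirling estimates.

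## 1 Introduction

Kraiczy et al. [2026] give a social choice analysis of **simulation-augmented generation** (SAGE), in which a language model consults simulations of individual people before it answers a contested question. Only a sample of $n$ of the $n_H$ people in the target population can be simulated, and only $k$ of those simulations can be consulted on a given prompt. Their main result is that both reductions approximately preserve proportional representation.

The step that reaches the full population is their Population Transfer theorem (their Theorem 3). Preferences and responses are unit vectors, and the slate of $k$ responses is proportional for the sample. The theorem says that, with high probability, every group that makes up an $\ell/k+\varepsilon$ share of the population and lies within angle $\beta$ of a common response has $\ell$ selected responses within angle $4\beta$ of its members. Their Theorems 5 and 6 treat the second reduction.

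We prove all three theorems at full strength. The complete proof of Population Transfer is in Appendix A.1 and uses no result of Kraiczy et al.

### 1.1 Overview of Approach

**The existing argument.** The proof of Kraiczy et al. is organized around candidates. For each of the $n_H$ candidate responses and each $\ell$, it collects the humans nearest to that response, and it requires the sample to contain enough of every such set. It then passes from a group to its candidate, from the candidate to a sampled neighbor, and from the neighbor to a selected response. Requiring all these sets to be well sampled is the source of the $\log n_H$ term. Removing that term takes them a separate uniform-convergence argument, which introduces the dimension.

**One member per group.** We organize the proof around people. Assign each person the tightest sufficiently large group that contains them, and call the person *lucky* if that group is well sampled. A lucky person has $\ell$ selected responses within twice the diameter of *any* sufficiently large group they belong to. A violation therefore requires an entire large group of unlucky people. Each person is rarely unlucky, so Markov's inequality makes this improbable. Candidates play no role in the sampling argument, and many of the assigned groups may be badly sampled without harm.

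### 1.2 Our Contributions

1. **A shorter proof of a stronger transfer theorem.** Theorem 1 implies the Population Transfer theorem with its stated constants. It also removes the dependence on $n_H$, with no further argument.

2. **One analysis for three routers.** Theorem 2 contains Theorems 5 and 6 and Proposition 2 of Kraiczy et al. Those results concern the sample. Theorem 2 also gives the corresponding bounds for the population, so it covers the two reductions together.

3. **Elementary proofs of the extensions.** Appendix B strengthens their stratified-sampling theorem and their dimension-dependent theorem, each with a proof of a few lines.

### 1.3 Related Work

**Proportional clustering.** The axiom mPJR+ is due to He et al. [2026], building on Brill and Peters [2023] and Kellerhals and Peters [2024]. The conclusion of our Lemma 2 is the diameter-based axiom of Aziz et al. [2024], and its short derivation already occurs inside the proofs of Kraiczy et al. Lemma 3 is also known [Aziz et al., 2024; He et al., 2026]. We prove both to keep the paper self-contained. Giving each person their own distance scale follows Jung et al. [2020], and Kellerhals and Peters [2024] deduce group guarantees from such individual ones.

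**Sampling.** The only earlier proof of Population Transfer that we know is that of Kraiczy et al. For proportionally fair clustering, Chen et al. [2019] give sample bounds logarithmic in the number of candidates, and Micha and Shah [2020] give bounds that depend on the dimension. In approval elections, where no slack in distance is available, Kehne [2026] shows that a logarithmic dependence on the number of candidates is necessary. The idea of tolerating a few badly served points, so that the sample size does not depend on the size of the metric space, is familiar from the random beacons of Kleinberg et al. [2009]; see also the density nets of Chan et al. [2006]. Our observation is that, with minimum-diameter groups, the exceptional points cost nothing in the representation guarantee.

## 2 From Samples to Populations

We first recall the model of Kraiczy et al. and then state the transfer theorem.

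### 2.1 Representation under Factorized Rewards

Fix a prompt $p$, a population $\mathcal H$ of $n_H$ humans, integers $1\le k\le n\le n_H$, and $\varepsilon,\delta\in(0,1)$. Logarithms are natural.

**Assumption 1** (Factorized rewards). Each human $i$ has a unit vector $v_i\in\mathbb R^d$, each response $o$ has a unit vector $\psi(o)\in\mathbb R^d$, and rewards are given by $r_i(p,o)=v_i^\top\psi(o)$. Each human has an *ideal response* $o_i^*$ with $\psi(o_i^*)=v_i$.

Let $\Delta$ denote the angle between unit vectors, which is a metric. For $\beta\in[0,\pi]$,

$$r_i(p,o)\ge\cos\beta\iff\Delta(v_i,\psi(o))\le\beta. \tag{1}$$

Let $\mathcal N\subseteq\mathcal H$ be a sample of size $n$. A *slate* is a set $R\subseteq\mathcal N$ of $k$ indices, each of which contributes one response. For $\ell\in[k]$, we call

- $U\subseteq\mathcal N$ *$\ell$-large* if $|U|\ge\ell n/k$, and
- $S\subseteq\mathcal H$ *$\ell$-entitled* if $|S|\ge(\ell/k+\varepsilon)n_H$.

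We write $\operatorname{diam}S:=\max_{i,j\in S}\Delta(v_i,v_j)$.

**Definition 1** (mPJR+). A slate $R$ satisfies *mPJR+ for the points* $z=(z_i)_{i\in\mathcal N}$ if, whenever $U$ is $\ell$-large and $j\in\mathcal N\setminus R$, at least $\ell$ indices $x\in R$ have

$$\min_{u\in U}\Delta(z_u,z_x)\le\max_{u\in U}\Delta(z_u,z_j).$$

For a slate of ideal responses, *reward PJR+ on the sample* is the same condition with the inequality $\max_{u\in U}r_u(p,o_x^*)\ge\min_{u\in U}r_u(p,o_j^*)$. By (1), this is exactly mPJR+ for the points $v$.

**Definition 2** (Approximate reward PJR+). Responses $(o_x)_{x\in R}$ satisfy *$(\varepsilon,\gamma_\beta)$-approximate reward PJR+ for the population* if the following holds for all $\ell\in[k]$ and $\beta\in[0,\pi]$. Whenever all members of an $\ell$-entitled group $S$ have reward at least $\cos\beta$ for a common response $c$, at least $\ell$ indices $x\in R$ have

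$$\max_{i\in S}r_i(p,o_x)\ge\cos\gamma_\beta .$$

Throughout, a value of $\gamma_\beta$ above $\pi$ is read as $\pi$. Kraiczy et al. impose this condition only when $c$ is an unselected ideal response of someone in $\mathcal H$. We allow every $c$, which can only strengthen the guarantee.

### 2.2 Population Transfer

**Theorem 1** (Population Transfer). *Let $\mathcal N$ be a uniformly random $n$-element subset of $\mathcal H$. With probability at least $1-k^2e^{-2n\varepsilon^2}$, every slate of ideal responses that satisfies reward PJR+ on the sample satisfies $(\varepsilon,\min\{\pi,4\beta\})$-approximate reward PJR+ for the population.*

**Corollary 1.** *The failure probability in Theorem 1 is at most $\delta$ as soon as $n$ reaches any one of*

$$\frac{1}{2\varepsilon^2}\log\frac{2kn_H}{\delta},\qquad \frac{1}{2\varepsilon^2}\log\frac{k^2}{\delta},\qquad \frac{1}{\varepsilon^2}\log\frac{1}{\varepsilon^4\delta}.$$

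The first threshold gives Theorem 3 of Kraiczy et al. The second is independent of $n_H$ and $d$, and the third is independent of $k$ as well. For example, let $k=10$, $\varepsilon=0.03$ and $\delta=0.05$. The first threshold is about $16{,}000$ for a population of eight billion, while the second shows that $4{,}223$ simulations suffice however large the population is.

## 3 Representation under Imperfect Simulations

We now turn to the second reduction. The simulation of $i\in\mathcal N$ returns a response $o_i$ that need not be ideal; write $y_i:=\psi(o_i)$. A router sees a unit vector $z_i$ for each simulation and chooses a slate $R$ from these vectors alone.

Kraiczy et al. route with the Spatial Expanding Approval Rule (SEAR). Each sampled human holds one unit of money, and each index costs $n/k$. A radius $\rho$ grows from zero. Whenever the humans $u$ with $\Delta(z_u,z_j)\le\rho$ can jointly afford an unselected index $j$, they buy it. Ties and the division of payments are arbitrary, and the rule stops after $k$ purchases. Euclidean distance gives the same rule, since it is an increasing function of the angle.

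To state guarantees for the sample, define *$\gamma_\beta$-approximate reward PJR+ on the sample* as in Definition 2, with $S$ ranging over $\ell$-large groups and $c$ over the responses $o_j$ with $j\in\mathcal N\setminus R$.

**Theorem 2** (Routing). *Suppose that $\Delta(v_i,z_i)\le\sigma$ and $\Delta(z_i,y_i)\le\tau$ for all $i\in\mathcal N$. Let $R$ be the output of SEAR on $z$, or any other slate satisfying mPJR+ for $z$.*

*(a) For every sample, the responses $(o_x)_{x\in R}$ satisfy $\gamma_\beta$-approximate reward PJR+ on the sample, with*

$$\gamma_\beta=\min\{\beta+2\sigma+2\tau,\ 2\beta+3\sigma+\tau\}.$$

*(b) For a uniform sample, with probability at least $1-k^2e^{-2n\varepsilon^2}$, they satisfy $(\varepsilon,\,4\beta+3\sigma+\tau)$-approximate reward PJR+ for the population.*

Let $\alpha$ bound the fidelity gaps $\Delta(v_i,y_i)$. Let $\theta_i$ be a prediction of $y_i$, and let $\eta$ bound the errors $\Delta(\theta_i,y_i)$. Substituting into Theorem 2 gives the following angles. The last column names the result of Kraiczy et al. that the sample bound recovers.

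| Router | $z_i$ | $(\sigma,\tau)$ | Sample | Population | Recovers |
|---|---|---|---|---|---|
| Route-then-Simulate | $v_i$ | $(0,\alpha)$ | $\alpha+\beta+\min\{\alpha,\beta\}$ | $4\beta+\alpha$ | Theorem 5 |
| Exhaustive embeddings | $y_i$ | $(\alpha,0)$ | $\beta+2\alpha$ | $4\beta+3\alpha$ | Proposition 2 |
| Predictive Route-then-Simulate | $\theta_i$ | $(\alpha+\eta,\eta)$ | $\beta+2\alpha+4\eta$ | $4\beta+3\alpha+4\eta$ | Theorem 6 |

The first and third routers query only the $k$ selected simulations.

## 4 Discussion

Population transfer does not need a sample that is accurate around every candidate. It needs one lucky member in each large group. This requirement is easier to establish, and its cost does not grow with the population or the dimension.

**Limitations.** The original proof of the $\log n_H$ bound is itself elementary, and ours shares Hoeffding's inequality and Lemma 2 with it. For that bound, the saving is a shorter geometric argument with no candidate neighborhoods. The larger saving comes in the population-independent and stratified bounds, which no longer need separate machinery. As in the original, the prompt is fixed before sampling. We do not revisit the running-time analysis of Kraiczy et al., or their lossless guarantee for ball-shaped groups (their Proposition 3).

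**Future work.** Our proof treats the sphere as an arbitrary metric space. We leave open whether its geometry allows a factor smaller than $4$.

## References

H. Aziz, B. E. Lee, S. Morota Chu, and J. Vollen. Proportionally representative clustering. WINE, 2024. arXiv:2304.13917.

M. Brill and J. Peters. Robust and verifiable proportionality axioms for multiwinner voting. EC, 2023.

T.-H. H. Chan, M. Dinitz, and A. Gupta. Spanners with slack. ESA, 2006.

X. Chen, B. Fain, L. Lyu, and K. Munagala. Proportionally fair clustering. ICML, 2019. arXiv:1905.03674.

Y. He, J. Vollen, and E. Elkind. Check, please: Verifiably fair clustering. arXiv:2605.12317, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

C. Jung, S. Kannan, and N. Lutz. Service in your neighborhood: Fairness in center location. FORC, 2020.

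G. Kehne. Proportionality from sampled approvals. arXiv:2606.10446, 2026.

L. Kellerhals and J. Peters. Proportional fairness in clustering: A social choice perspective. NeurIPS, 2024. arXiv:2310.18162.

J. Kleinberg, A. Slivkins, and T. Wexler. Triangulation and embedding using small sets of beacons. *Journal of the ACM*, 56(6), 2009.

S. Kraiczy, S. Milli, R. E. Berker, A. Bose, B. Amos, J. Watson-Daniels, M. Nickel, E. Elkind, and A. D. Procaccia. Social choice foundations for simulation-augmented generation. arXiv:2609.38287, 2026.

E. Micha and N. Shah. Proportionally fair clustering revisited. ICALP, 2020.

## A Additional Material on Sections 2 and 3

We use Hoeffding's inequality for sampling without replacement [Hoeffding, 1963, Theorems 1 and 4]. For a fixed set $T\subseteq\mathcal H$ and a uniform $n$-element sample $\mathcal N$,

$$\Pr\left(\frac{|T\cap\mathcal N|}{n}\le\frac{|T|}{n_H}-\varepsilon\right)\le e^{-2n\varepsilon^2}. \tag{2}$$

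### A.1 Proofs Omitted from Section 2

Call the sample *good* if, for every $\ell\in[k]$, every $\ell$-entitled group $S$ shares a member with some group $T\subseteq\mathcal H$ such that $\operatorname{diam}T\le\operatorname{diam}S$ and $T\cap\mathcal N$ is $\ell$-large.

**Lemma 1.** *A uniform sample is good with probability at least $1-k^2e^{-2n\varepsilon^2}$.*

*Proof.* Fix an $\ell$ for which $\ell$-entitled groups exist, so that $\mathcal H$ is one. Before sampling, choose for each human $i$ an $\ell$-entitled group $T_i$ of least diameter among those containing $i$. Call $i$ *lucky* if $T_i\cap\mathcal N$ is $\ell$-large.

By (2), each human is unlucky with probability at most $e^{-2n\varepsilon^2}$. By Markov's inequality, fewer than $n_H/k$ humans are unlucky, except with probability at most $ke^{-2n\varepsilon^2}$. In that case every $\ell$-entitled group $S$ contains a lucky human $i$, and $T=T_i$ is as required. Sum the failure probabilities over $\ell\in[k]$. ∎

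**Lemma 2.** *Let $R$ satisfy mPJR+ for $z$, and let $U$ be an $\ell$-large group whose points $z_u$ are pairwise within distance $D$. Then at least $\ell$ indices $x\in R$ have $\min_{u\in U}\Delta(z_u,z_x)\le D$.*

*Proof.* If $U\subseteq R$, take the $|U|\ge\ell n/k\ge\ell$ indices in $U$. Otherwise apply mPJR+ with any $j\in U\setminus R$. ∎

*Proof of Theorem 1.* By Lemma 1, it suffices to consider a good sample. Let $R$ satisfy mPJR+ for $v$, let $S$ be $\ell$-entitled, and take $T$ and $i\in S\cap T$ from the definition of a good sample. By Lemma 2, at least $\ell$ selected points $v_x$ lie within $\operatorname{diam}T$ of a member of $T\cap\mathcal N$. Since $i\in T$, each of them satisfies

$$\Delta(v_i,v_x)\le2\operatorname{diam}T\le2\operatorname{diam}S. \tag{3}$$

If all members of $S$ have reward at least $\cos\beta$ for a common response, then $\operatorname{diam}S\le2\beta$ by (1). Hence $r_i(p,o_x^*)\ge\cos\min\{\pi,4\beta\}$ for each of these $x$. ∎

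*Proof of Corollary 1.* The second threshold is a rearrangement of $k^2e^{-2n\varepsilon^2}\le\delta$. The first is larger because $k\le n_H$. For the third, apply $a\le e^{a/2}$ with $a=n\varepsilon^2$ to get

$$k^2e^{-2n\varepsilon^2}\le n^2e^{-2n\varepsilon^2}\le\varepsilon^{-4}e^{-n\varepsilon^2}\le\delta. \tag{4}$$

This proves the corollary. ∎

### A.2 Proofs Omitted from Section 3

**Lemma 3.** *SEAR returns a slate satisfying mPJR+ for $z$.*

*Proof.* Before the $k$-th purchase, at least $n/k$ money and at least one unselected index remain. Another purchase therefore occurs once the radius is large enough, and the rule returns $k$ indices.

Let $U$ be $\ell$-large, let $j\in\mathcal N\setminus R$, and put $\rho:=\max_{u\in U}\Delta(z_u,z_j)$. After all purchases at radii up to $\rho$, the group $U$ holds less than $n/k$, because either $k$ purchases have used up all the money or $j$ is unaffordable. So $U$ has spent more than $(\ell-1)n/k$ and has contributed to at least $\ell$ of these purchases. Each of them lies within $\rho$ of a contributing member. ∎

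*Proof of Theorem 2.* By Lemma 3, we may assume that $R$ satisfies mPJR+ for $z$. The triangle inequality gives, for all $u,x\in\mathcal N$,

$$|\Delta(v_u,y_x)-\Delta(z_u,z_x)|\le\sigma+\tau. \tag{5}$$

If $U$ is $\ell$-large and $\operatorname{diam}U\le2\beta$, then the points $z_u$ with $u\in U$ are pairwise within $2\beta+2\sigma$. By Lemma 2 and (5), at least $\ell$ indices $x\in R$ then have

$$\min_{u\in U}\Delta(v_u,y_x)\le2\beta+3\sigma+\tau. \tag{6}$$

For (a), let $S$ be $\ell$-large, and let $j\in\mathcal N\setminus R$ satisfy $\Delta(v_u,y_j)\le\beta$ for all $u\in S$. By (5), $\max_{u\in S}\Delta(z_u,z_j)\le\beta+\sigma+\tau$. Applying mPJR+ and then (5) again gives at least $\ell$ indices $x\in R$ with $\min_{u\in S}\Delta(v_u,y_x)\le\beta+2\sigma+2\tau$. The other bound is (6) with $U=S$.

For (b), suppose the sample is good, and let $S$ be an $\ell$-entitled group within angle $\beta$ of a common response. Take $T$ and $i\in S\cap T$ as before, so that $\operatorname{diam}T\le2\beta$. Apply (6) to $U=T\cap\mathcal N$. All members of $U$ are within $2\beta$ of $v_i$, so $\Delta(v_i,y_x)\le4\beta+3\sigma+\tau$ for at least $\ell$ indices $x\in R$.

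In both parts, (1) converts the angle bounds into reward bounds. ∎

## B Additional Sampling Results

This section recovers the two theorems in Appendix B of Kraiczy et al. The points $v_i$ may now lie in any metric space with distance $\Delta$, since Lemmas 1 and 2 and inequality (3) use nothing more.

**Stratified sampling.** Partition $\mathcal H$ into nonempty strata $P_1,\dots,P_t$. A sample of size $n$ is *stratified* if each count $n_s:=|\mathcal N\cap P_s|$ equals $n|P_s|/n_H$ rounded up or down.

We need the moment form of Hoeffding's inequality [Hoeffding, 1963, Theorem 4 and the proof of Theorem 2]. If $X$ counts the marked elements in a uniform $m$-element subset of a finite set, then $\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2m/8}$ for all real $\lambda$.

**Proposition 1.** *Let $n\ge2t/\varepsilon$. A sample drawn uniformly from the stratified samples of size $n$ is good with probability at least $1-k^2e^{-n\varepsilon^2/2}$.*

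*Proof.* Fix an $\ell$-entitled group $T$, let $X:=|T\cap\mathcal N|$, and condition on the counts $n_s$. The strata are then sampled uniformly and independently, and

$$\mathbb EX=\sum_{s=1}^t n_s\frac{|T\cap P_s|}{|P_s|}\ge\frac{n|T|}{n_H}-t\ge\frac{\ell n}{k}+\frac{\varepsilon n}{2}.$$

Multiplying the moment bounds of the strata at $\lambda=-2\varepsilon$ and applying Markov's inequality gives

$$\Pr(X<\ell n/k)\le e^{-n\varepsilon^2}e^{n\varepsilon^2/2}=e^{-n\varepsilon^2/2}.$$

This holds for every choice of counts, and hence unconditionally. Use it in place of (2) in the proof of Lemma 1. ∎

Thus $n\ge\max\{2t/\varepsilon,\ 2\varepsilon^{-2}\log(k^2/\delta)\}$ suffices for the conclusions of Theorems 1 and 2(b) to hold with probability at least $1-\delta$. Since $\operatorname{diam}S\le2\max_{i\in S}\Delta(v_i,w)$ for every point $w$, inequality (3) also gives the factor-$4$ metric guarantee in the stratified theorem of Kraiczy et al. Our sample size depends on neither $n_H$ nor the share of the smallest stratum.

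**Sampled comparison responses.** When the comparison response belongs to the sample, Kraiczy et al. obtain a factor of $3$ in $\mathbb R^d$ from $O(\varepsilon^{-2}(d\log(1/\varepsilon)+\log(1/\delta)))$ samples. We keep their geometric step, which uses balls around candidates as in the default coalitions of He et al. [2026]. Counting only the balls whose centers are sampled replaces the VC argument.

**Proposition 2.** *For a uniform sample, the following holds with probability at least $1-kne^{-2n\varepsilon^2}$. Let $R$ be any slate satisfying mPJR+ for $v$, let $j\in\mathcal N\setminus R$, and let $S$ be an $\ell$-entitled group whose members are all within distance $\rho$ of $v_j$. Then at least $\ell$ selected points are within $3\rho$ of every member of $S$.*

*Proof.* Consider only those $\ell$ for which $\ell$-entitled groups exist. For $j\in\mathcal H$, let $B_{j,\ell}$ consist of the humans in the smallest closed ball around $v_j$ that contains an $\ell$-entitled group.

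A sample conditioned on containing $j$ can be generated by drawing a uniform sample and, if $j$ is absent, substituting $j$ for a uniformly chosen member. Since $j\in B_{j,\ell}$, the substitution cannot decrease $|B_{j,\ell}\cap\mathcal N|$. By (2),

$$\Pr\big(j\in\mathcal N\text{ and }B_{j,\ell}\cap\mathcal N\text{ is not }\ell\text{-large}\big)\le\frac{n}{n_H}\,e^{-2n\varepsilon^2}.$$

Summing over $j$ and $\ell$ gives the stated failure probability.

Suppose none of these events occurs, and take $R,j,S,\rho$ as in the statement. Then $U:=B_{j,\ell}\cap\mathcal N$ is $\ell$-large and lies within $\rho$ of $v_j$. By mPJR+, at least $\ell$ selected points are within $\rho$ of some member of $U$. They are therefore within $2\rho$ of $v_j$ and within $3\rho$ of every member of $S$. ∎

By $k\le n$ and (4), the failure probability is at most $\delta$ once $n\ge\varepsilon^{-2}\log\big(1/(\varepsilon^4\delta)\big)$. This is the dimension-dependent theorem of Kraiczy et al. with the factor $d$ removed.
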